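\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\CLP}{\mathrm{CLP}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Approximating the LP gap of the generalized vertex cover problem\\ when an odd clique minor is excluded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized vertex cover problem (GVC) is equivalent to unconstrained binary quadratic programming, but the equivalence adds constants and does not preserve approximation ratios. We measure the error instead against the gap between the optimal value $\OPT$ and the value $\LP$ of the standard linear relaxation. The signs of the quadratic coefficients define a signed graph. Suppose that it has no odd $K_h$ minor, for a fixed $h$. For otherwise arbitrary weights, we find a solution with error at most $\varepsilon(\OPT-\LP)$ in deterministic quasi-polynomial time, for every fixed $\varepsilon>0$. Under the same assumption, the odd cycle inequalities close a constant fraction of the gap, and the gap can be approximated within a constant factor in polynomial time. These results cover every proper minor-closed class of signed graphs. On the class of all signed graphs, the odd cycle inequalities close no constant fraction of the gap, and no such scheme exists unless NP has quasi-polynomial time algorithms. One consequence is a quasi-polynomial time approximation scheme for weighted Min 2CNF Deletion on graphs that exclude a fixed minor.
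\end{abstract}

\section{Introduction}

An instance of the \emph{generalized vertex cover problem} (GVC) consists of a simple graph $G=(V,E)$ on $n\ge2$ vertices, a rational cost $c_i$ for every vertex, and rational costs $q^0_{ij},q^1_{ij},q^2_{ij}$ for every edge. The task is to choose $U\subseteq V$ so as to minimize
\[
f(U)=\sum_{i\in U}c_i+\sum_{ij\in E}q_{ij}^{\,|U\cap\{i,j\}|}.
\]
Put $\hat q_{ij}=q^0_{ij}-2q^1_{ij}+q^2_{ij}$. The standard linear relaxation is
\begin{align*}
\text{GVC-LP:}\quad\text{Minimize }\ &\sum_{i\in V}c_ix_i+\sum_{ij\in E}\bigl(q^0_{ij}+(q^1_{ij}-q^0_{ij})(x_i+x_j)+\hat q_{ij}y_{ij}\bigr)\\
\text{subject to }\ &0\le y_{ij}\le x_i,\quad y_{ij}\le x_j,\quad x_i+x_j-y_{ij}\le1\qquad(ij\in E),\\
&0\le x_i\le 1\qquad(i\in V).
\end{align*}
We write $\OPT$ and $\LP$ for the two optimal values and $N$ for the length of the input. Logarithms have base two.

GVC is due to Hassin and Levin \cite{HL}, who obtained the ratio 2 when $c\ge0$ and $q^0\ge q^1\ge q^2\ge0$. Pandey and Punnen \cite{PP} studied arbitrary costs. They proved that GVC is equivalent to unconstrained binary quadratic programming (UBQP), and pointed out that the constants introduced by their reductions destroy approximation guarantees. For nonnegative costs they bounded the ratio of LP rounding in terms of $q^2/q^1$ and $q^1/q^0$. Their solvable cases include series-parallel graphs, instances with $\hat q\le0$, and certain bipartite instances with $\hat q\ge0$, the last following Hochbaum \cite{Ho}. Bar-Yehuda, Hermelin and Rawitz \cite{BHR} gave a polynomial time approximation scheme (PTAS) on planar graphs for nonnegative costs with $q^1=q^2=0$.

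The quantities $f(U)-\OPT$ and $\OPT-\LP$ are unaffected by additive constants. We therefore ask when one can guarantee
\begin{equation}\label{goal}
f(U)-\OPT\le\varepsilon\,(\OPT-\LP).
\end{equation}
This makes sense for costs of any sign. Whenever $\LP\ge0$, it implies the ratio $1+\varepsilon$.

The answer is stated in terms of signed graphs. A \emph{signed graph} is a simple graph whose edges are labelled even or odd. The \emph{sign pattern} of an instance has an odd edge where $\hat q_{ij}>0$, an even edge where $\hat q_{ij}<0$, and no edge elsewhere. A walk is odd if it traverses an odd number of odd edges. A signed graph without odd cycles is \emph{balanced}. Equivalently, it has a 2-colouring in which exactly the odd edges join different colours. \emph{Switching} at a vertex reverses the labels of its edges. \emph{Signed minors} arise by deletions, switchings and contractions of even edges, where one edge of each parallel class is kept. An \emph{odd $K_h$ minor} thus consists of $h$ disjoint trees and one edge between each two of them such that, after switching, the tree edges are even and the connecting edges are odd.

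The three solvable cases above exclude an odd $K_4$ minor, and planar instances exclude an odd $K_5$ minor. Excluding an odd clique minor is much weaker than excluding a minor, since balanced graphs may be arbitrarily dense. For sign patterns with no odd $K_h$ minor we prove the following.
\begin{enumerate}
\item For fixed $h$, a set satisfying \eqref{goal} can be found deterministically in time $N^{O(\varepsilon^{-2}\log^4n)}$ (Theorem \ref{scheme}).
\item The odd cycle inequalities close at least a fraction $1/C_h$ of the gap $\OPT-\LP$, where $C_h=620h^24^h$. A set with $f(U)-\LP\le C_h(\OPT-\LP)$ can be found in polynomial time (Theorem \ref{cycle}).
\end{enumerate}
Every proper class closed under signed minors excludes some odd clique. On the class of all signed graphs, \eqref{goal} is NP-hard for small $\varepsilon$ and the odd cycle inequalities close no constant fraction of the gap. Hence the results classify all such classes (Theorem \ref{dichotomy}). The running time in the first result is quasi-polynomial, and we do not obtain a PTAS.

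The closest earlier schemes rest on the layering method of Baker \cite{Ba}. Vertex cover has a PTAS on graphs that exclude a minor \cite{Gr} or an odd minor \cite{DHK,Ta}. Mezei, Wrochna and \v Zivn\'y \cite{MWZ} treat valued constraints on minor-free graphs under a generalized monotonicity condition. Bansal, Bravyi and Terhal \cite{BBT} treat planar Ising models. The errors of these schemes are proportional to $|\OPT|$, which can be far larger than $\OPT-\LP$. By roof duality \cite{HHS}, approximating the gap amounts to Min 2CNF Deletion, for which the ratio $O(\sqrt{\log n})$ is known in general \cite{ACMM}. Our second result is an approximate counterpart, for every $h$ and with arbitrary linear terms, of Guenin's theorem \cite{Gu} that the odd cycle covering polyhedron is integral when there is no odd $K_5$ minor.

Section 2 gives an equivalent formulation and the rounding lemma behind both algorithms. Section 3 deals with the odd cycle inequalities, and Section 4 with the approximation scheme. Section 5 contains the classification and some special cases.

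\section{An equivalent formulation and a rounding lemma}

A \emph{formula} $\Phi$ is a collection of clauses $e=a\vee b$ with weights $w_e>0$. A clause is either a \emph{unit} clause, with $a=b$, or a \emph{binary} clause on two distinct variables. The cost of an assignment is the weight of the clauses that it violates. A binary clause is even if exactly one of its literals is negated, and odd otherwise. We require binary clauses on the same pair of variables to have the same parity, so that they define a signed graph $S(\Phi)$.

A clause is \emph{tight} if exactly one of its two literals is true. An even clause is tight when its variables agree, and an odd clause is tight when they differ. The next lemma is roof duality \cite{HHS}, with the signs recorded.

\begin{lem}\label{roof}
In polynomial time one can construct a formula $\Phi$ on $V$ such that $S(\Phi)$ is the sign pattern and the incidence vector of every $U$ has cost $f(U)-\LP$.
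\end{lem}
\begin{proof}
By duality, the objective function of GVC-LP minus $\LP$ is identically a nonnegative combination of the slacks of the constraints. At integral points, the slacks $y_{ij}$ and $1-x_i-x_j+y_{ij}$ indicate the violation of the two odd clauses on $ij$. The slacks $x_i-y_{ij}$ and $x_j-y_{ij}$ do so for the even clauses, and $x_i$ and $1-x_i$ for the unit clauses. An odd and an even slack on the same edge add up to a unit slack. We can therefore cancel until each edge carries only one parity. Comparing the coefficients of $y_{ij}$ shows that this parity is given by the sign of $\hat q_{ij}$, and that nothing remains if $\hat q_{ij}=0$. Take the positive multipliers as weights.
\end{proof}

For $x\in[0,1]^V$, give the literal $i$ the value $\xi_i=x_i-\frac12$ and its negation the value $-\xi_i$. For $e=a\vee b$ put $s_e=\xi_a+\xi_b$. A \emph{fractional point} is a pair $(x,p)$ with $p_e\ge\max\{0,-s_e\}$ for all clauses. Its value and its \emph{lengths} are
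\[
w\cdot p=\sum_e w_ep_e,\qquad d_e=s_e+2p_e\ge0 .
\]
An assignment gives a fractional point in which $p_e$ indicates violation. In that case $d_e=0$ for tight clauses and $d_e=1$ for all others.

We wish to cut a formula into parts that are thin with respect to $d$. An ordinary random cut is too expensive, since a heavy clause may have $d_e>0$ and $p_e=0$. The remedy is to fix variables near the cut, in the spirit of the persistency theorem of Nemhauser and Trotter \cite{NT}. The threshold for fixing tends to $\frac12$ as the cut is approached.

\begin{lem}\label{split}
Let $(x,p)$ be a fractional point and $\Delta>0$. Let $t:V\to\mathbb Q$ satisfy $|t_u-t_v|\le d_e$ for every clause $e$ on $u,v$. In polynomial time one can choose a shift $\theta$, fix some variables, and discard clauses of total weight at most $16(w\cdot p)/\Delta$, so that the following hold. Call $\lfloor(t_v-\theta)/\Delta\rfloor$ the index of $v$.
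\begin{enumerate}
\item[(a)] Each clause that is not discarded either has a literal fixed to true, or has only free variables, all of the same index.
\item[(b)] Each free variable satisfies $|\xi_v|\le\Delta/4$.
\end{enumerate}
\end{lem}
\begin{proof}
Take $\theta$ uniformly from $[0,\Delta)$ and put
\[
\sigma_v=\tfrac12\dist(t_v-\theta,\Delta\mathbb Z).
\]
This is uniform on $[0,\Delta/4]$. For a literal $a$ of $v$ write $\sigma_a=\sigma_v$, and fix $a$ to true if $\xi_a>\sigma_a$. Then (b) holds. Discard the clauses that fail (a). A discarded clause $e=a\vee b$ has $\xi_a\le\sigma_a$ and $\xi_b\le\sigma_b$, and there are two possibilities.

First, one literal may be fixed to false, say $\xi_a<-\sigma_a$. Since $|\sigma_a-\sigma_b|\le d_e/2$ and $s_e\ge-p_e$,
\[
-\xi_a>\sigma_a\ge\xi_b-\tfrac12d_e=-\xi_a+\tfrac12s_e-p_e\ge-\xi_a-\tfrac32p_e .
\]
This has probability at most $6p_e/\Delta$ for each of the two literals.

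Second, the variables may be free and have different indices. Then $s_e\le\sigma_a+\sigma_b\le d_e/2$, which forces $d_e\le4p_e$. For such a clause the indices differ with probability at most $d_e/\Delta\le4p_e/\Delta$.

Thus $e$ is discarded with probability at most $16p_e/\Delta$. The outcome is a piecewise constant function of $\theta$ with $O(n)$ breakpoints, so the best shift can be found by enumeration.
\end{proof}

We call this operation \emph{splitting along $t$ with period $\Delta$}. The free variables of one index, with the surviving clauses on them, form a \emph{slab}. Assignments to the slabs can be chosen independently. Together with the fixed values, they cost at most the sum of their costs plus the discarded weight.

\section{The odd cycle inequalities}

For an edge $ij$ of the sign pattern put $\ell_{ij}=x_i+x_j-2y_{ij}$ if it is even, and $\ell_{ij}=1-x_i-x_j+2y_{ij}$ if it is odd. Every integral point satisfies the odd cycle inequalities \cite{BM,Pa}
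\begin{equation}\label{oc}
\sum_{ij\in C}\ell_{ij}\ge1\qquad\text{for every odd cycle $C$ of the sign pattern}.
\end{equation}
Let $\CLP$ be the value of GVC-LP with \eqref{oc} added. These inequalities can be separated by shortest path computations, so an optimal point can be found in polynomial time. The proof below adapts the repeated chopping of Klein, Plotkin and Rao \cite{KPR}, with an extra cut in each round to account for parity.

\begin{thm}\label{cycle}
Let $h\ge4$ and $C_h=620h^24^h$. If the sign pattern has no odd $K_h$ minor, then a set $U$ with
\[
f(U)-\LP\le C_h(\CLP-\LP)
\]
can be found in polynomial time. In particular, $\CLP-\LP\ge(\OPT-\LP)/C_h$.
\end{thm}
\begin{proof}
Take the formula of Lemma \ref{roof} and a point attaining $\CLP$. Let $p_e$ be the slack that corresponds to the clause $e$. Then $(x,p)$ is a fractional point of value $\Lambda=\CLP-\LP$. Substitution gives $d_e=\ell_{ij}$ for a binary clause on $ij$, and $d_e=1$ for a unit clause. We shall discard weight at most $C_h\Lambda$ and be left with balanced formulas without unit clauses. In such a formula all clauses can be made tight, at no cost. Put
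\[
g=\frac1{5h^2},\qquad\delta_i=4^{\,i-h-1}g\quad(0\le i\le h).
\]

First split along $t\equiv0$ with period $\delta_0$, and also discard all clauses with $p_e>\delta_0/4$. This costs at most $20\Lambda/\delta_0$. By Lemma \ref{split}(b), the surviving clauses on free variables have $d_e\le\delta_0$, so they are binary. Let $G_1$ be their signed graph on the free variables, with the lengths $d$. By \eqref{oc}, closed walks of length less than 1 are even. Colouring each vertex by the parity of a shortest path from a common centre therefore gives:
\begin{itemize}
\item[$(*)$] If $2R+\delta_0<1$, then every ball of radius $R$ in $G_1$ induces a balanced graph.
\end{itemize}

\emph{The rounds.} We perform $h$ rounds. Round $i$ receives connected formulas $P$ on disjoint sets of variables, each with its own induced subgraph $G_i$ of $G_1$ that contains it. Round 1 receives the components of $G_1$.

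Given $P$ and $G_i$, choose $r_i\in P$ and let $t$ be the distance from $r_i$ in $G_i$. Split $P$ along $t$ with period $\delta_i$. Consider a slab $P'$, on which $\tau\le t<\tau+\delta_i$, and put
\[
H_i=\{v\in G_i:t_v<\tau-\delta_i\},\qquad G_{i+1}=G_i-H_i .
\]
If $H_i$ is empty, then $t<2\delta_i$ on $P'$, and $P'$ is balanced by $(*)$. Otherwise $H_i$ is spanned by a shortest path tree $T_i$ rooted at $r_i$, and
\begin{equation}\label{far}
\dist_{G_i}(v,H_i)>\delta_i\qquad(v\in P').
\end{equation}

An \emph{$H_i$-walk} is a walk in $G_i$ whose last vertex, and no other, lies in $H_i$. Its \emph{type} is the parity of the walk continued along $T_i$ to $r_i$. Every $v\in P'$ starts an $H_i$-walk of length less than $2\delta_i+\delta_0$, namely an initial part of a shortest path to $r_i$. Let $\lambda_0(v)$ and $\lambda_1(v)$ be the least lengths, possibly infinite, of $H_i$-walks from $v$ of the two types, and put
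\[
\varphi_v=\min\bigl\{4\delta_i,\ \max\{\lambda_0(v),\lambda_1(v)\}\bigr\}.
\]
Prepending an edge either preserves or exchanges the types, so $|\varphi_u-\varphi_v|\le d_e$ on the clauses of $P'$. Split $P'$ along $\varphi$ with period $\delta_i$. On each new slab, either $\varphi>3\delta_i$ throughout or $\varphi<4\delta_i$ throughout.

In the first case, the $H_i$-walks of length at most $3\delta_i$ from a vertex all have one type, which we take as its colour. Prepending an edge to a shortest $H_i$-walk gives length less than $2\delta_i+2\delta_0\le3\delta_i$. Hence exactly the odd edges join different colours, and the slab is balanced. Otherwise every vertex of the slab starts $H_i$-walks of both types that are shorter than $4\delta_i$. We then pass the components of the slab to the next round, together with $G_{i+1}$.

\emph{What remains is balanced.} Let $P$ be a component passed on by round $h$, and let $H_1,\dots,H_h$ be the disjoint sets that occurred on the way to it. Choose a maximal set $Z\subseteq P$ of vertices with pairwise distances greater than $2g$ in $G_1$.

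Suppose that $Z$ contains distinct vertices $z_{ij}$ for all $1\le i<j\le h$. Consider an $H_i$-walk of length less than $4\delta_i$ from a vertex of $P$. Apart from its last vertex, it lies in $G_{i+1}$. Applying \eqref{far} to $i+1,\dots,h$ in turn shows that it also avoids $H_{i+1},\dots,H_h$. Join such an $H_i$-walk and such an $H_j$-walk from $z_{ij}$, chosen with opposite types. The result has length less than $2g<1$, so deleting closed subwalks turns it into a path from $H_i$ to $H_j$ of the same parity.

The interior of this path avoids $H_1,\dots,H_h$ and lies within distance $g$ of $z_{ij}$. The interiors for different pairs are therefore disjoint. Attach each interior to the corresponding tree $T_i$. Switch at vertices other than the roots so that all the enlarged trees have only even edges. The chosen route from $r_i$ to $r_j$ is still odd, so its one connecting edge is odd. This is an odd $K_h$ minor, a contradiction.

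Hence $|Z|<h^2/2$. Every vertex of $P$ is within $2g$ of $Z$, and $P$ is connected by edges of length at most $\delta_0\le g$. So $P$ lies in a ball of radius $5g(|Z|-1)+2g<\frac12-3g$, and it is balanced by $(*)$.

The total discarded weight is at most
\[
\frac{20\Lambda}{\delta_0}+\sum_{i=1}^h\frac{32\Lambda}{\delta_i}\le\frac{31\Lambda}{\delta_0}=C_h\Lambda .\qedhere
\]
\end{proof}

\section{An approximation scheme}

An assignment along a path is determined by its first value and by the clauses that are not tight. If an optimal assignment has few such clauses on a separator made of paths, we can enumerate its values there and recurse. The lengths that define the paths will change as the algorithm runs. We therefore need separators that exist for every choice of spanning tree.

\subsection{Separators}

A \emph{$K_t$-model} consists of $t$ disjoint, connected, pairwise adjacent vertex sets, called its branch sets. Signs play no role in it. The \emph{torso} of a bag in a tree decomposition is the graph induced by the bag, with its intersections with neighbouring bags made into cliques. We use three published results.

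\begin{itemize}
\item[(R1)] (Grohe \cite{Gr}, from the graph minor structure theorem.) For each $t$ there are $\lambda,\mu$ such that every graph with no $K_t$-model has a tree decomposition with the following property. From each torso one can delete at most $\mu$ vertices so that, for all $r$, every connected minor of radius at most $r$ of the remaining graph has treewidth at most $\lambda r$.

\item[(R2)] (Robertson and Seymour \cite[Section 5]{RS}.) Let a graph $F$ contain a vertex set $X$ and a clique model with at least $3|X|$ branch sets. Suppose that there is no set $X'$ with $|X'|<|X|$ for which a component of $F-X'$ contains a branch set and misses $X$. Then $F$ has a $K_{|X|}$-model with one vertex of $X$ in each branch set.

\item[(R3)] (Geelen, Gerards, Reed, Seymour and Vetta \cite{GGRSV}.) Let $h\ge4$ and let $t$ be sufficiently large in terms of $h$. Suppose that a signed graph $S$ has a $K_t$-model and no odd $K_h$ minor. Then there is a set $A$ with $|A|<8h$ such that the block of $S-A$ that meets all branch sets disjoint from $A$ is balanced.
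\end{itemize}

The form of (R3) in \cite{GGRSV} has all edges odd. To obtain the signed form, replace each even edge by a path of two odd edges. This preserves the parities of cycles and creates no odd $K_h$ minor, as $h\ge4$. Extend the model to the new graph, apply the result, and replace each new vertex in the deleted set by one of its neighbours to get $A$. The subdivision of the block in (R3) is 2-connected and meets at least two undeleted branch sets. It therefore lies in the bipartite block given by \cite{GGRSV}, since every other block meets at most one of them.

A path in a rooted tree is \emph{vertical} if it is part of a path to the root. In a graph on $\nu$ vertices, call a vertex set \emph{light} if it has at most $\nu/2$ vertices, and \emph{heavy} otherwise. Path separators for minor-free graphs go back to Abraham and Gavoille \cite{AG}. The removal of clique minors in the next proof follows an idea used by Grohe and Marx \cite{GM}.

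\begin{lem}\label{sep}
For each $h\ge4$ there is an integer $\alpha$ such that every signed graph $S$ on $\nu\ge2$ vertices with no odd $K_h$ minor has a set $A$ of at most $\alpha$ vertices with one of the following properties.
\begin{enumerate}
\item[(i)] $S-A$ has a balanced block $B$ such that all components of $S-A-B$ are light.
\item[(ii)] For every choice of rooted spanning trees in the components of $S-A$, there are at most $\alpha\log\nu$ disjoint vertical paths whose removal from $S-A$ leaves only light components.
\end{enumerate}
\end{lem}
\begin{proof}
Call a set \emph{central} if it meets every heavy connected set. If some set of at most $16h$ vertices is central, then (ii) holds with no paths. Assume that there is no such set.

For a vertex set $\beta$, let $S^\beta$ be the unsigned graph on $\beta$ in which two vertices are adjacent if they are joined by a path of $S$ with no inner vertex in $\beta$. The trace on $\beta$ of a connected set is empty or connected in $S^\beta$. For $X\subseteq\beta$, the components of $S^\beta-X$ are the nonempty traces of the components of $S-X$. Also $(S^\beta)^\gamma=S^\gamma$ for $\gamma\subseteq\beta$. We shall use twice the following fact.
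\begin{itemize}
\item[$(**)$] If $\beta$ is central, then every tree decomposition of $S^\beta$ has a central bag.
\end{itemize}
Indeed, any two heavy connected sets intersect, so their traces intersect or are adjacent in $S^\beta$. By the Helly property of subtrees, one bag meets all these traces.

Call $\beta$ a \emph{core} if it is central and $S$ contains disjoint connected sets $Y_v\ni v$, for $v\in\beta$, such that $Y_u$ and $Y_v$ are adjacent whenever $uv$ is an edge of $S^\beta$. The whole vertex set is a core. Let $\beta$ be a minimal core, and fix $t\ge32h$ large enough for (R3).

\emph{Case 1: $S^\beta$ has no $K_t$-model.} Take the decomposition from (R1) and a central bag $\gamma$. The graph $S^\gamma$ is a subgraph of its torso. Let $A\subseteq\gamma$ be the set deleted from this torso in (R1).

Given the spanning trees, partition them into vertical paths by joining each non-leaf vertex to a child with the most descendants \cite{ST}. Every tree path then meets at most $2\log\nu+1$ of these paths. Contract their nonempty traces in $S^\gamma-A$. Each component of the resulting minor has radius at most $2\log\nu$, and hence treewidth at most $2\lambda\log\nu$. Undoing the contractions and adding $A$ to every bag gives a tree decomposition of $S^\gamma$. Each of its bags is covered by $A$ and at most $2\lambda\log\nu+1$ paths. One bag is central by $(**)$, which proves (ii).

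\emph{Case 2: $S^\beta$ has a $K_t$-model $M$.} Say that $X\subseteq\beta$ \emph{cuts off} $M$ if $|X|\le8h$ and the branch sets avoiding $X$ lie in a light component of $S-X$. We claim that no set cuts off $M$.

Otherwise take a smallest such $X$, and let $K$ be the trace of that light component. At least $24h$ branch sets lie in $K$. They satisfy the hypothesis of (R2) in $S^\beta[K\cup X]$. For if $X'$ violated it, the offending component would be a component of $S^\beta-X'$ inside $K$. The corresponding component of $S-X'$ would miss $X$ and so be light, and the smaller set $X'$ would cut off $M$.

Thus $S^\beta[K\cup X]$ has a clique model rooted at $X$. The set $\beta\setminus K$ is central, since a connected set avoiding it either avoids $\beta$ or lies in the light component above. All edges of $S^{\beta\setminus K}$ that are absent from $S^\beta$ join vertices of $X$, and the rooted model supplies them. So $\beta\setminus K$ is a smaller core. This contradiction proves the claim.

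Replace each vertex $v$ in $M$ by $Y_v$ to obtain a model $\widehat M$ in $S$. We show that for every vertex set $X$ with $|X|\le8h$, the branch sets of $\widehat M$ avoiding $X$ lie in the heavy component of $S-X$. Put $X'=\{v\in\beta:Y_v\cap X\ne\emptyset\}$, so that $|X'|\le8h$. By the claim, the trace $K$ of the heavy component of $S-X'$ contains a branch set of $M$. The graph $S-(X\cup X')$ has a heavy component. It meets $\beta$, necessarily in $K$. Therefore $\bigcup_{v\in K}Y_v$ is a connected set that avoids $X$, meets the heavy component of $S-X$, and contains a branch set of $\widehat M$. Since branch sets are pairwise adjacent, the assertion follows.

Now apply (R3) to $\widehat M$, obtaining $A$ and a balanced block $B$. A component $D$ of $S-A-B$ has at most one neighbour in $B$. Add this neighbour, if there is one, to $A$ and call the result $X$. Some branch set avoids $X$. It meets $B$ and lies in the heavy component of $S-X$. As $D$ is a component of $S-X$ that misses $B$, it is light. This proves (i).
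\end{proof}

\subsection{The algorithm}

Let $0<\varepsilon\le1$ and set
\[
\eta=\frac1{\lceil8\lceil\log n\rceil/\varepsilon\rceil},\qquad
k=\lceil\alpha\log n\rceil,\qquad
\Delta=\frac{16}{\eta},\qquad
L=\frac{2k\Delta}{\eta}.
\]
Consider a formula $\Psi$ with $m\ge1$ clauses whose signed graph is the graph $S-A$ of Lemma \ref{sep}(ii), where $\nu\le n$. Suppose that a subroutine achieves the ratio $\rho\ge1$ on formulas with at most $\nu/2$ variables whose signed graphs are subgraphs of $S$. Substituting values for variables only deletes clauses, creates unit clauses and adds a nonnegative constant, so the subroutine can be used after substitutions.

Algorithm \ref{improve} improves a given assignment. It uses the round-or-cut principle \cite{CFLP}, but never tests whether its cuts are valid. It keeps cutting until the polytope is empty. At some iteration an optimal assignment must be cut off, and we show that this iteration produces a good solution.

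\begin{algorithm}[H]
\caption{Improving an assignment $x^0$ of cost $W>0$}\label{improve}
\begin{algorithmic}[1]
\State Let $\mathcal K$ be the polytope of fractional points with $w\cdot p\le W$ and all $d_e\le1$.
\While{$\mathcal K\ne\emptyset$}
\State Find $(x,p)\in\mathcal K$ minimizing $\sum_ed_e^2$.
\State Regard each binary clause $e$ as an edge of length $d_e$. Take a rooted shortest path tree in each component, and let $t$ be the distance from the root.
\State Find by enumeration at most $k$ disjoint vertical paths whose removal leaves only light components. If there are none, leave the loop.
\State Split $\Psi$ along $t$ with period $\Delta$. Let $\Psi_j$ be the slab of index $j$, and $W_j$ the cost of $x^0$ in $\Psi_j$. Let $V_j$ be the set of path vertices of index $j$, free or fixed, and $E_j$ the set of path edges with both ends in $V_j$.
\State For each $j$, enumerate the assignments to $V_j$ under which at most $L$ clauses of $E_j$ are not tight. For each one, substitute its values on the free variables into $\Psi_j$ and run the subroutine on the remaining components. Keep the best assignment to $\Psi_j$, allowing also the restriction of $x^0$.
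\State Combine these assignments and the fixed values into a candidate for $\Psi$.
\State Add to $\mathcal K$ the linear inequality $\sum_jW_j\sum_{e\in E_j}d_e\ge2k\Delta W$.
\EndWhile
\State Return the best of $x^0$ and all candidates.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{step}
Algorithm \ref{improve} performs at most $m^2+1$ iterations. It returns an assignment of cost at most $\rho\kappa+2\eta W$, where $\kappa$ is the optimal cost of $\Psi$.
\end{lem}
\begin{proof}
The function $t$ is monotone on a vertical path. So the vertices of index $j$ on such a path form a subpath of length less than $\Delta$, and $\sum_{e\in E_j}d_e\le k\Delta$. Since $\sum_jW_j\le W$, the left side of the new inequality is at most $k\Delta W$ at the current point.

Let $d'$ be the length vector of the next iteration. The sets $E_j$ are disjoint and $W_j\le W$, so $\|d'-d\|_1\ge k\Delta\ge1$. The vector $d$ has least Euclidean norm in a convex set that contains $d'$. Hence
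\[
\|d'\|_2^2\ge\|d\|_2^2+\|d'-d\|_2^2\ge\|d\|_2^2+1/m .
\]
All these squared norms lie in $[0,m]$, which bounds the number of iterations.

By property (ii), the paths always exist, so the loop ends with $\mathcal K=\emptyset$. An optimal assignment $x^*$ belongs to the initial polytope and must therefore violate one of the added inequalities. Consider that iteration, and let $n_j$ be the number of clauses of $E_j$ that are not tight under $x^*$. Then $\sum_jW_jn_j<2k\Delta W$, and so
\[
\sum_{j:\,n_j>L}W_j\le\frac{2k\Delta W}{L}=\eta W .
\]
If $n_j>L$, the assignment kept for $\Psi_j$ costs at most $W_j$. If $n_j\le L$, the restriction of $x^*$ to $V_j$ is enumerated, and the remaining components are light. The assignment kept then costs at most $\rho$ times the cost of $x^*$ in $\Psi_j$. These costs of $x^*$ sum to at most $\kappa$. Finally, the split discards weight at most $16W/\Delta=\eta W$. Adding the three contributions proves the bound.
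\end{proof}

\begin{thm}\label{scheme}
Fix $h$, and let $0<\varepsilon\le1$. If the sign pattern of an instance of GVC has no odd $K_h$ minor, then a set $U$ with
\[
f(U)\le\OPT+\varepsilon(\OPT-\LP)
\]
can be found deterministically in time $N^{O(\varepsilon^{-2}\log^4n)}$. The implied constant depends only on $h$.
\end{thm}
\begin{proof}
We may assume that $h\ge4$. By Lemma \ref{roof}, it suffices to achieve the ratio $1+\varepsilon$ for a formula whose signed graph has no odd $K_h$ minor. Scale its weights to integers with sum $\Omega$. Formulas with no clauses or with one variable are solved directly.

For a formula on $\nu\ge2$ variables, suppose that the recursive calls on at most $\nu/2$ variables achieve the ratio $\rho$. Enumerate all sets $A$ of at most $\alpha$ variables and all assignments to them. For each resulting formula $\Psi$, with optimal cost $\kappa$, run the two procedures below. Return the best assignment found.

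The first procedure tries every block $B$ that satisfies Lemma \ref{sep}(i). Each component $D$ outside $B$ has at most one neighbour in $B$. Solve the clauses that meet $D$ recursively for both values of that neighbour, or once if there is none. Record the costs as a unary term on the neighbour, or as a constant. Since $B$ is balanced, complementing one colour class makes all its binary clauses even. The remaining objective function is then quadratic with nonpositive quadratic coefficients, and a minimum cut minimizes it exactly \cite{PR}. The result costs at most $\rho\kappa$.

The second procedure starts from any assignment and applies Algorithm \ref{improve} repeatedly, $\lceil\log(\Omega/\eta)\rceil$ times or until the cost is zero. If Lemma \ref{sep}(ii) holds, then by Lemma \ref{step} and $\eta\le1/8$ the final cost is at most
\[
\frac{\rho\kappa}{1-2\eta}+\eta .
\]
Costs are integers. So the final cost is zero if $\kappa=0$, and it is at most $(1+4\eta)\rho\kappa$ otherwise.

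For the set $A$ of Lemma \ref{sep} and the values of an optimal assignment on it, one of the two guarantees applies. Each level of recursion thus multiplies the ratio by at most $1+4\eta$. There are at most $\lceil\log n\rceil$ levels, so the overall ratio is at most $e^{\varepsilon/2}\le1+\varepsilon$.

In Algorithm \ref{improve}, the constraints have polynomial encoding length, and the convex quadratic programs can be solved exactly in polynomial time \cite{KTK}. The bound on the number of iterations does not depend on property (ii). There are $n^{O(k)}$ choices of paths. An assignment to $V_j$ is determined by at most $k$ initial values and the set of clauses that are not tight, so at most $2^k(n+1)^L$ assignments are enumerated. Each call therefore takes $N^{O(L)}$ steps and makes $N^{O(L)}$ recursive calls. As $L=O(\varepsilon^{-2}\log^3n)$, the total time is as stated.
\end{proof}

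\section{Complexity and special cases}

\begin{thm}\label{dichotomy}
Let $\mathcal S$ be a class of signed graphs closed under signed minors, and consider GVC with sign patterns in $\mathcal S$.
\begin{enumerate}
\item If $\mathcal S$ omits some signed graph, then Theorems \ref{cycle} and \ref{scheme} apply, with $h$ depending only on $\mathcal S$.
\item Otherwise, achieving \eqref{goal} is NP-hard for every fixed $\varepsilon<1/17$, and the fraction $(\CLP-\LP)/(\OPT-\LP)$ can be arbitrarily small.
\end{enumerate}
\end{thm}
\begin{proof}
An even edge is obtained from a path of two odd edges by switching at the middle vertex and contracting. Hence every signed graph is a signed minor of a large enough odd clique. This proves the first part.

For the second, take $c=0$, $q^1_{ij}=0$ and $q^0_{ij}=q^2_{ij}=w_{ij}>0$. Then $f(U)$ is the weight of the uncut edges, and $x\equiv\frac12$, $y\equiv0$ shows that $\LP=0$. Since $\OPT$ is at most the weight of a maximum cut, \eqref{goal} gives the ratio $1-\varepsilon$ for Max Cut. This is NP-hard for $\varepsilon<1/17$ \cite{Ha}.

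Next take unit weights on a nonbipartite 18-regular Ramanujan graph of girth $g$, where $g$ can be arbitrarily large \cite{LPS}. Its least eigenvalue is at least $-2\sqrt{17}$, so $\OPT\ge(\frac12-\frac{\sqrt{17}}{18})|E|>|E|/4$. The point $x\equiv\frac12$, $y\equiv\frac1{2g}$ satisfies \eqref{oc}, so $\CLP\le|E|/g$.
\end{proof}

A recent preprint \cite{OA} announces that Min UnCut is NP-hard to approximate within any constant factor. That would extend the hardness above to every fixed $\varepsilon$.

\begin{cor}
For fixed $h$, each of the following problems has a deterministic quasi-polynomial time approximation scheme and a polynomial time constant-factor approximation.
\begin{enumerate}
\item GVC with nonnegative costs and a sign pattern with no odd $K_h$ minor.
\item Weighted Min UnCut on graphs with no odd $K_h$ minor, all edges being regarded as odd.
\item Weighted Min 2CNF Deletion, when the graph joining variables that share a clause has no $K_h$ minor.
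\end{enumerate}
\end{cor}
\begin{proof}
Each objective function is quadratic in binary variables, and so defines an instance of GVC up to an additive constant. Its sign pattern has no odd $K_h$ minor. With the constant included, its linearization is a nonnegative combination of slacks of GVC-LP, so the relaxation has nonnegative value. Now apply Theorems \ref{cycle} and \ref{scheme}.
\end{proof}

In the first item no relation among $q^0$, $q^1$ and $q^2$ is needed beyond the condition on the sign pattern. For ordinary vertex cover we obtain a smaller error than the schemes of \cite{DHK,Ta}, at the price of a longer running time.

\begin{cor}
Fix $h$ and $\varepsilon>0$. Let $G$ have positive vertex weights and no odd $K_h$ minor. Let $\tau$ and $\tau^*$ be the minimum weights of a vertex cover and of a fractional vertex cover. A vertex cover of weight at most $\tau+\varepsilon(\tau-\tau^*)$ can be found in quasi-polynomial time.
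\end{cor}
\begin{proof}
Use the vertex weights as $c$, and put $q^0_{ij}=\max_vc_v$ and $q^1_{ij}=q^2_{ij}=0$. An edge that is not fully covered can be repaired by raising one of its ends, without increasing the objective value. This holds for both integral and fractional solutions. Hence $\OPT=\tau$ and $\LP=\tau^*$, and the output of Theorem \ref{scheme} can be turned into a cover at no extra cost.
\end{proof}

\section{Conclusion}

Measuring the error against the gap of GVC-LP gives a guarantee that survives the passage between GVC and UBQP. Among classes of sign patterns closed under signed minors, the odd cycle inequalities close a constant fraction of this gap exactly when an odd clique is excluded. Unless NP has quasi-polynomial time algorithms, the same condition decides whether the gap has a quasi-polynomial time approximation scheme. We leave open whether the scheme can be made polynomial for every fixed $h$, and whether $C_h$ can be replaced by a polynomial in $h$.

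\end{document}
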